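# A short proof of asymptotic normality for the convolution estimator in step regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Müller, Schick and Wefelmeyer (2015) proved pointwise asymptotic normality of a convolution estimator for the response density in regression with a step function and a locally smooth error density. We give a shorter proof. Like theirs, it starts from estimators of the jump points and heights with rates $n^{-1}$ and $n^{-1/2}$. One first-moment bound controls both kinds of estimation error, and the compactly supported kernel need only be Lipschitz.

## 1 Introduction

Suppose that $Y=r(X)+\varepsilon$, where the covariate $X$ is independent of the error $\varepsilon$, and $r$ is a step function with a known number of jumps and distinct heights $b_j$. If $\varepsilon$ has density $f$, then $Y$ has the mixture density $h(y)=\sum p_jf(y-b_j)$, with $p_j=P(r(X)=b_j)$. Substituting estimators for $p_j$ and $b_j$, and a residual-based kernel estimator for $f$, gives the convolution estimator $\hat h(y)$. The main result of Müller, Schick and Wefelmeyer (2015), cited below as MSW, is their Theorem 2. It says that $\hat h(y)$ has the same normal limit as the ordinary kernel estimator of $h(y)$, except that the weights $p_j$ in the variance are replaced by $p_j^2$.

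Kernel estimators computed from residuals are studied by Robinson (1987) for time series and by Oryshchenko and Smith (2018) for moment condition models. Convolution estimators in other regression models are treated by Schick and Wefelmeyer (2013) and Fitzpatrick, Loughman and Flitcroft (2021). Rates for the jump points and heights are given by Ciuperca (2009).

The difficulty lies in the estimated heights, which shift the arguments of the kernel by data-dependent amounts of order $n^{-1/2}$. Bounding the effect on each summand separately loses too much, so cancellation must be used. MSW expand the kernel to second order, analyze the averages of its first and second derivatives, and bound a cubic remainder. They do this for the error density and then again for the response density.

We need no expansion of the kernel. The slope of a kernel estimator has bounded expected absolute value, so the expected total variation of the estimator over a short interval is at most proportional to the length of the interval. The expected fraction of covariates in a short interval has the same property. Hence one application of Markov's inequality, Lemma 1, covers both the heights and the jump points. This gives Lemma 2, which replaces residuals by errors and an estimated argument by its true value. What remains is a single sum of bounded independent variables, and Theorem 1 follows from Lindeberg's theorem. Theorem 1 contains Theorem 2 of MSW.

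We take from MSW the comparison with the estimator based on the true errors, and the use of disjoint kernel supports in the variance. Lemma 1 is an abstract form of their count of the covariates near a jump point; our observation is that it also disposes of the heights. Bounding an increment by the integral of the absolute derivative is a classical device, used for example by Gallagher (1967). The final step is the standard argument for kernel estimators, as in Parzen (1962). No result of MSW is used.

## 2 Results

The data $(X_i,Y_i)$, $i=1,\dots,n$, are independent and distributed as $(X,Y)$. The independent variables $X$ and $\varepsilon$ have densities $g$ and $f$. The jump points $a_1<\dots<a_m$ cut the line into the intervals
$$A_1=(-\infty,a_1),\quad A_2=[a_1,a_2),\quad\dots,\quad A_{m+1}=[a_m,\infty),$$
and $r=\sum_j b_j\mathbf 1_{A_j}$ with distinct $b_1,\dots,b_{m+1}$. Sums over $j$ or $k$ run from $1$ to $m+1$ unless indicated otherwise. With $p_j=P(X\in A_j)$, the response density is $h(y)=\sum_jp_jf(y-b_j)$.

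Let $\hat a_1\le\dots\le\hat a_m$ and $\hat b_1,\dots,\hat b_{m+1}$ be estimators, $K$ a kernel and $w$ a bandwidth. We use three conditions.

**(R)** For all $j$, $\hat a_j-a_j=O_p(n^{-1})$ and $\hat b_j-b_j=O_p(n^{-1/2})$.

**(G)** The density $g$ is bounded in a neighborhood of each $a_j$.

**(K)** The kernel is Lipschitz with compact support, and $\int K(t)\,dt=1$. For an integer $s\ge1$, we have $\int t^lK(t)\,dt=0$ for $1\le l<s$, and $w=n^{-1/(2s+1)}$.

These conditions hold in the setting of MSW, who write $r$ and $b$ for our $s$ and $w$. Condition (R) is also their starting point; they quote it for M-estimators from Ciuperca (2009). Their $g$ is absolutely continuous, which gives (G). Their kernel has compact support, order $s\ge2$ and a Lipschitz second derivative, which gives (K).

Define $\hat A_j$ like $A_j$, using the estimated jump points, and put $\hat r=\sum_j\hat b_j\mathbf 1_{\hat A_j}$. Let $G_n$ be the empirical distribution of the covariates. Set $\hat p_j=G_n(\hat A_j)$ and $K_w(t)=K(t/w)/w$. The estimators of the error and response densities are
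$$\hat f(x)=\frac1n\sum_{i=1}^nK_w\big(x-Y_i+\hat r(X_i)\big),\qquad \hat h(y)=\sum_j\hat p_j\hat f(y-\hat b_j).$$
Their counterparts based on the true parameters and the errors $\varepsilon_i=Y_i-r(X_i)$ are
$$\bar f(x)=\frac1n\sum_{i=1}^nK_w(x-\varepsilon_i),\qquad \bar h(y)=\sum_jp_j\bar f(y-b_j).$$

We write $|I|$ for the length of an interval $I$, and $\langle u,v\rangle$ for the closed interval with endpoints $u$ and $v$, in either order. In the first lemma, $\hat z$ may depend on $\nu_n$ in any way.

**Lemma 1.** *Let $\nu_n$ be random finite measures on the line, $U$ a neighborhood of a point $z$, and $M$ a constant. Suppose that, for all large $n$,*
$$E\nu_n(I)\le M|I|\quad\text{for every interval } I\subset U.$$
*If $\hat z-z=O_p(\delta_n)$ for positive numbers $\delta_n\to0$, then $\nu_n\langle z,\hat z\rangle=O_p(\delta_n)$.*

Applying this to $G_n$ and to the total variation measure of a kernel estimator gives the comparison we need.

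**Lemma 2.** *Assume (R), (G) and (K). Then $\hat p_j-p_j=O_p(n^{-1/2})$ for all $j$. If $f$ is Lipschitz in a neighborhood of $x$, and $\hat x-x=O_p(n^{-1/2})$, then*
$$\hat f(\hat x)=\bar f(x)+O_p(n^{-1/2}).$$

The limit distribution involves the constants
$$\mu_s=\frac{(-1)^s}{s!}\int t^sK(t)\,dt,\qquad\sigma^2=\int K^2(t)\,dt.$$

**Theorem 1.** *Assume (R), (G) and (K), and let $f$ be $s$ times continuously differentiable at $y-b_1,\dots,y-b_{m+1}$. Then*
$$n^{s/(2s+1)}\big(\hat h(y)-h(y)\big)\Rightarrow N\big(h^{(s)}(y)\mu_s,\ \tau^2\big),\qquad \tau^2=\sigma^2\sum_jp_j^2f(y-b_j).$$

Besides the cases in Theorem 2 of MSW, this covers $s=1$ and kernels with corners, such as the Epanechnikov kernel.

**Remark 1.** The theorem does not require the form of the $O_p(n^{-1/2})$ term in Lemma 2, but the same argument identifies it. In Lemma 2, let $f$ be twice continuously differentiable at $x$, and take any bandwidth with $w\to0$ and $nw^3\to\infty$ in place of the one in (K). Then
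$$\hat f(\hat x)=\bar f(x)+f'(x)\Big(\hat x-x+\sum_kp_k(\hat b_k-b_k)\Big)+o_p(n^{-1/2}).\tag{2.1}$$
For $\hat x=x$ this is the expansion in Lemma 1 of MSW. For $x=y-b_j$ and $\hat x=y-\hat b_j$ it is the expansion behind their Lemma 2. They assume $nw^4\to\infty$ and a Lipschitz $K''$.

## 3 Proofs

**Proof of Lemma 1.** Fix $c>0$. For large $n$, the interval $I_n=[z-c\delta_n,z+c\delta_n]$ lies in $U$, and Markov's inequality gives
$$P\big(\nu_n\langle z,\hat z\rangle>c^2\delta_n\big)\le P(\hat z\notin I_n)+P\big(\nu_n(I_n)>c^2\delta_n\big)\le P(|\hat z-z|>c\delta_n)+\frac{2M}{c}.$$
Take the upper limit in $n$, and then let $c\to\infty$. ∎

**Proof of Lemma 2.** Put
$$S_k(u)=\frac1n\sum_{i=1}^n\mathbf 1_{A_k}(X_i)K_w(u-Y_i),$$
and define $\hat S_k$ in the same way with $\hat A_k$. Then
$$\hat f(\hat x)=\sum_k\hat S_k(\hat x+\hat b_k),\qquad\bar f(x)=\sum_kS_k(x+b_k).\tag{3.1}$$
Of the bandwidth we use only that $w\to0$ and $nw^3\ge1$.

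*Jump points.* Since $EG_n(I)=\int_Ig$, Lemma 1 applies to $G_n$ at each $a_j$, and
$$D=\sum_{j=1}^mG_n\langle a_j,\hat a_j\rangle=O_p(n^{-1}).$$
A point belonging to exactly one of $A_k$ and $\hat A_k$ lies in some $\langle a_j,\hat a_j\rangle$. Hence $|\hat p_k-G_n(A_k)|\le D$. This proves the first assertion, because $G_n(A_k)$ has mean $p_k$ and variance at most $1/n$. For the same reason,
$$\sup_u|\hat S_k(u)-S_k(u)|\le\|K\|_\infty D/w=o_p(n^{-1/2}).\tag{3.2}$$

*Heights.* Fix $k$, and put $z=x+b_k$, $\hat z=\hat x+\hat b_k$ and $q(u)=p_kf(u-b_k)$. By independence of $X$ and $\varepsilon$, we have $E[\mathbf 1_{A_k}(X)\phi(Y)]=\int\phi q$ for bounded measurable $\phi$. Near $z$, the function $q$ is bounded and Lipschitz.

The kernel is absolutely continuous. Its derivative $K'$, set to zero where it does not exist, is bounded, has compact support and integrates to zero. So $S_k$ is absolutely continuous, with derivative
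$$S_k'(u)=\frac1{nw^2}\sum_{i=1}^n\mathbf 1_{A_k}(X_i)K'\Big(\frac{u-Y_i}{w}\Big).$$
Uniformly for $u$ in a small neighborhood $U$ of $z$,
$$ES_k'(u)=\int K'(t)\,\frac{q(u-wt)-q(u)}{w}\,dt=O(1),\tag{3.3}$$
$$\operatorname{Var}S_k'(u)\le\frac1{nw^3}\int K'(t)^2q(u-wt)\,dt=O(1).\tag{3.4}$$
Thus there is a constant $M$ with $E|S_k'(u)|\le M$ on $U$ for all large $n$. By Fubini's theorem, Lemma 1 applies to $\nu_n(du)=|S_k'(u)|\,du$, and
$$|S_k(\hat z)-S_k(z)|\le\nu_n\langle z,\hat z\rangle=O_p(n^{-1/2}).$$
Together with (3.1) and (3.2), this proves the second assertion. ∎

**Proof of Theorem 1.** The density $f$ is Lipschitz near each $y-b_j$, and $E|\bar f(y-b_j)|\le\int|K(t)|f(y-b_j-wt)\,dt=O(1)$. Lemma 2 therefore gives
$$\hat h(y)-\bar h(y)=\sum_j\hat p_j\big(\hat f(y-\hat b_j)-\bar f(y-b_j)\big)+\sum_j(\hat p_j-p_j)\bar f(y-b_j)=O_p(n^{-1/2}).$$
The norming factor is $n^{s/(2s+1)}=(nw)^{1/2}=w^{-s}=o(n^{1/2})$, so it suffices to treat $\bar h(y)$. Write
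$$\bar h(y)=\frac1{nw}\sum_{i=1}^nW_i,\qquad W_i=\sum_jp_jK\Big(\frac{y-b_j-\varepsilon_i}{w}\Big).$$
The $W_i$ are independent, identically distributed and bounded by $\|K\|_\infty$. Taylor's formula for $h$ at $y$ and the moment conditions in (K) give
$$E\bar h(y)=\frac{EW_1}{w}=\int K(t)h(y-wt)\,dt=h(y)+w^sh^{(s)}(y)\mu_s+o(w^s).\tag{3.5}$$
In particular, $EW_1=O(w)$. As the heights are distinct and $K$ has compact support, at most one term of $W_1$ is nonzero once $w$ is small. Hence
$$\frac{\operatorname{Var}W_1}{w}=\sum_jp_j^2\int K^2(t)f(y-b_j-wt)\,dt+O(w)\to\tau^2.$$
Therefore
$$(nw)^{1/2}\big(\bar h(y)-E\bar h(y)\big)=\sum_{i=1}^n\frac{W_i-EW_i}{(nw)^{1/2}}$$
is a sum of independent centered variables with total variance tending to $\tau^2$. Each is bounded by $2\|K\|_\infty(nw)^{-1/2}\to0$. By Lindeberg's theorem, or by Chebyshev's inequality if $\tau=0$, such a sum converges in distribution to $N(0,\tau^2)$. Finally, $(nw)^{1/2}(E\bar h(y)-h(y))\to h^{(s)}(y)\mu_s$ by (3.5). ∎

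**Proof of Remark 1.** Relations (3.1)–(3.4) remain valid, and $q'$ is now Lipschitz near $z$. Integration by parts in (3.3) gives
$$ES_k'(u)=\int K(t)q'(u-wt)\,dt=q'(u)+O(w)$$
uniformly on a small neighborhood $U$ of $z$. With (3.4), we get $\sup_{u\in U}E|S_k'(u)-q'(u)|=O(\eta_n)$, where $\eta_n=w+(nw^3)^{-1/2}\to0$. Lemma 1, applied to the measure with density $|S_k'-q'|/\eta_n$ on $U$, yields
$$S_k(\hat z)-S_k(z)=q(\hat z)-q(z)+O_p(\eta_nn^{-1/2})=p_kf'(x)(\hat z-z)+o_p(n^{-1/2}).$$
Summing over $k$ and using (3.1) and (3.2) gives (2.1). ∎
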